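\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\NF}{NF}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\List}{List}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{One Equilibrium of a Simulation-Based Game\\ Needs as Much Data as the Whole Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data complexity of a task in a simulation-based game is the number of random conditions that must be sampled, when each condition can be reused at every strategy profile. Approximating all $|\Gamma|$ utilities has data complexity proportional to $\log|\Gamma|$. We ask whether less data suffices to find a single approximate Nash equilibrium, given unlimited queries and computation. It does not. If utilities have variance at most $v$, then finding an $\eps$-equilibrium with probability $1-\delta$ has data complexity
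\[
\Theta\left(1+\frac{\ln(|\Gamma|/\delta)}{\ln(1+\eps^2/v)}\right),
\]
the same as uniform approximation. This holds for any number of players and any strategy sets. It also holds for symmetric games with at least three strategies, where $|\Gamma|$ counts only the distinct utilities. Symmetric games with two strategies are an exception: there the tight bound has $\ln|\Gamma|$ in place of $|\Gamma|$. In particular, in bounded $n$-player games with two strategies per player and a small constant $\eps$, a Nash equilibrium takes $\Theta(n)$ conditions, whereas a correlated equilibrium takes $O(\log n)$.
\end{abstract}

\section{Introduction}

In empirical game-theoretic analysis (EGTA), a game is available only through a simulator. The analyst supplies a strategy profile and a random condition, such as the bidders' values in an auction, and reads off the players' utilities. The object of interest is the game of expected utilities.

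Cousins, Mishra, Areyan Viqueira, and Greenwald~\cite{CMAG} separate two costs of such an analysis. \emph{Query complexity} counts simulator calls. \emph{Data complexity} counts the conditions that have to be collected, each of which may be reused at all profiles. Their progressive sampling algorithm, PSP, approximates all $|\Gamma|$ utilities to within $\eps$ from
\begin{equation}\label{eq:psp}
O\left(\Bigl(\frac{c}{\eps}+\frac{v}{\eps^2}\Bigr)\log\frac{|\Gamma|\log(c/\eps)}{\delta}\right)
\end{equation}
conditions, where $c$ bounds the range and $v$ the variance. A uniform approximation yields every equilibrium, along with many other properties of the game. As these authors remark, it may be more than a particular task requires.

We ask whether an analyst who wants just one Nash equilibrium, and does not care which, can collect less data. There is room for an exponential saving. With $n$ players and two strategies each, $\log|\Gamma|$ is of order $n$. Yet at constant accuracy, $O(\log n)$ conditions suffice to check a proposed equilibrium, or to find a correlated one.

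The standard lower-bound arguments leave this gap open. Statistical bounds usually plant one good option among many bad ones, but every game has an equilibrium, so there is no equilibrium-free background in which to plant one. The exponential query lower bounds for Nash equilibrium concern deterministic games, which a single condition reveals completely.

We determine the data complexity of one equilibrium up to absolute constants, as a function of the game's dimensions, the variance, the accuracy, and the confidence.
\begin{itemize}
\item In normal-form games with any strategy sets, one equilibrium costs as much data as a uniform approximation. Thus no pruning rule, nor any other method, saves more than a constant factor of data in the worst case.
\item In symmetric games with three or more strategies, the same is true of the effective game size. Symmetry helps only by reducing the number of distinct utilities.
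\item In symmetric games with two strategies, the dependence on the number of players drops from $\log n$ to exactly $\log\log n$.
\end{itemize}

The main lower bounds use games whose equilibria all point to the end of a long line, the order of which is secret. The utilities vanish near that end. Each condition also switches off the utilities near a random set of other points on the line. When the sample is small, many stretches of the line are switched off in every condition. The line then falls into pieces whose order the data do not determine, and the end of each piece looks exactly like the true end.

The hard games have range $O(\eps+v/\eps)$. Our bounds therefore remain tight under a range constraint $c$ of at least that order. When $v$ is much larger than $c\eps$, we obtain the right dependence on $|\Gamma|$ but leave a gap in the dependence on $\eps$ (Corollary~\ref{cor:bounded}). Our constants are very large, and we have not tried to improve them.

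\paragraph{Related Work.}
Finite-sample guarantees for equilibria in EGTA are usually obtained by bounding all utility errors simultaneously~\cite{Tuyls,ACUG,CMAG}; see the survey~\cite{WTG}. Regret pruning~\cite{MCG} saves queries, but its guarantees retain a union bound over the utilities. The lower bounds discussed in~\cite{CMAG} come from mean estimation~\cite{DLLO} and apply to algorithms that output a uniform approximation. For one equilibrium, we know of no earlier data lower bound beyond those inherited from choosing each player's best action, which grow only as $\log\sum_p|S_p|$. Babichenko, Barman, and Peretz~\cite{BBP} count samples of equilibrium \emph{play}, which is a different resource.

In stochastic optimization, a sample that reveals an entire random function is called a global oracle~\cite{Foster}. Stationary points of smooth objectives~\cite{Arjevani} and fixed points of nonexpansive maps~\cite{Diakonikolas} can be found from a number of samples that does not depend on the Euclidean dimension. Our results rule out such a guarantee for Nash equilibria.

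Our constructions borrow from query complexity. Hiding a fixed point at the end of a path, with a backward flow around the path to exclude other fixed points, is due to Hirsch, Papadimitriou, and Vavasis~\cite{HPV}. Babichenko~\cite{Babichenko} carried this construction to many-player games in which players are paid to match a target. Rubinstein~\cite{Rubinstein} made it robust using error-correcting codes. Chen and Deng~\cite{CD} showed that crossing paths can be accommodated in the plane, and Goldberg and Turchetta~\cite{GT} solved noiseless symmetric two-strategy games by binary search. We add a noise model under which the end of the path cannot be inferred even from complete utility tables. We also give self-contained embeddings that achieve the full game size in each class.

\section{Learning Framework}

We first fix the classes of games and the two learning tasks that we compare.

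\begin{definition}[Games and Equilibria]
There are $n$ players. Player $p$ has a finite strategy set $S_p$ with $|S_p|\ge2$, and $S\doteq\prod_pS_p$. A \emph{game} is a map $u:S\to\mathbb R^n$. A \emph{mixed profile} $\sigma$ is a product distribution on $S$. It is an \emph{$\eps$-equilibrium} if every player's regret $\max_{a\in S_p}u_p(a,\sigma_{-p})-u_p(\sigma)$ is at most $\eps$. Two pure profiles are \emph{adjacent} if they differ in at most one player's strategy.
\end{definition}

\begin{definition}[Game Classes]
The class $\NF(S)$ contains all games on $S$, and has size $|\Gamma|\doteq n|S|$. For $n,k\ge2$, the class $\Sym(n,k)$ contains the \emph{symmetric} games on $[k]^n$. In these, $u_p(s)$ is a function, common to all players, of $s_p$ and the counts $n_a(s)\doteq|\{p':s_{p'}=a\}|$. This class has size $|\Gamma|\doteq k\binom{n+k-2}{k-1}$.
\end{definition}

In both cases, $|\Gamma|$ is the number of utilities that can be chosen freely. A \emph{simulation-based game} in a class $\G$ consists of a distribution over conditions $y$ and a game $u(\cdot;y)\in\G$ for each $y$. Its \emph{expected game} is $\E_y\,u(\cdot;y)$. It has \emph{variance at most $v$} if $\Var_y u_p(s;y)\le v$ for all $p$ and $s$.

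\begin{definition}[Data Complexity]
A \emph{learner} is a randomized map applied to the complete tables $u(\cdot;y_1),\dots,u(\cdot;y_m)$ of $m$ independent conditions. Let $m_{\rm Nash}$ be the least $m$ for which some learner, on every simulation-based game in $\G$ of variance at most $v$, outputs an $\eps$-equilibrium of the expected game with probability at least $1-\delta$. Define $m_{\rm unif}$ in the same way for the task of estimating every expected utility to within $\eps$.
\end{definition}

In our lower bounds, the condition can be taken to be the table itself. The simulator is then the same in all instances, so it would not help the learner to inspect the conditions or the simulator's code.

Throughout, $v,\eps>0$ and $0<\delta\le1/4$. Asymptotic notation hides only absolute constants. We write
\[
\rho\doteq\frac{\eps^2}{v},\qquad m^*(A)\doteq1+\frac{\ln(A/\delta)}{\ln(1+\rho)} .
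\]
When $\eps^2\le v$, the quantity $m^*(A)$ has the familiar order $(v/\eps^2)\ln(A/\delta)$. Since $\ln(1+C\rho)\le C\ln(1+\rho)$ for $C\ge1$, scaling $\eps$ or $v$ by a constant changes $m^*$ by at most a constant factor.

\paragraph{Baseline Bounds.}
Standard arguments, repeated in Appendix~\ref{app:base}, give the following.

\begin{lemma}[Baselines]\label{lem:base}
In each class, $m_{\rm unif}=\Theta(m^*(|\Gamma|))$ and $m_{\rm Nash}=O(m^*(|\Gamma|))$. Moreover, $m_{\rm Nash}=\Omega(m^*(\max_p|S_p|))$, already for utilities of magnitude $O(\eps+v/\eps)$.
\end{lemma}

\section{The Data Complexity of One Equilibrium}

Our main result locates $m_{\rm Nash}$ between these baselines.

\begin{theorem}[One Equilibrium]\label{thm:main}
\leavevmode
\begin{enumerate}
\item In $\NF(S)$ for every $S$, and in $\Sym(n,k)$ for every $k\ge3$, we have $m_{\rm Nash}=\Theta(m^*(|\Gamma|))$.
\item In $\Sym(n,2)$, where $|\Gamma|=2n$, we have $m_{\rm Nash}=\Theta(m^*(\ln|\Gamma|))$.
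\end{enumerate}
The lower bounds hold already for utilities of magnitude $O(\eps+v/\eps)$.
\end{theorem}

The symmetric lower bounds allow the learner to output an asymmetric equilibrium. The learner for part 2 outputs a symmetric one. Next we impose the range assumption of~\cite{CMAG}.

\begin{corollary}[Bounded Utilities]\label{cor:bounded}
There is an absolute constant $C$ such that the following holds whenever $c\ge C\eps$ and $v\ge\eps^2$. In the classes of part 1, with utilities confined to $[-c/2,c/2]$, finding an $\eps$-equilibrium requires
\[
\Omega\left(\min\Bigl\{\frac c\eps,\frac v{\eps^2}\Bigr\}\ln\frac{|\Gamma|}{\delta}\right)
\]
conditions. This bound is tight when $v=O(c\eps)$.
\end{corollary}

Hence the factor $\log|\Gamma|$ in~\eqref{eq:psp} is necessary even for one equilibrium. When $v=\Theta(c\eps)$, the whole of~\eqref{eq:psp} is necessary, apart from the inner $\log(c/\eps)$.

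\paragraph{Correlated Equilibria.}
For comparison, a well-known argument finds a coarse correlated $\eps$-equilibrium from $O\bigl((c^2/\eps^2)\ln(\sum_p|S_p|/\delta)\bigr)$ conditions (cf.~\cite{GR}). Each player runs multiplicative weights, using the $j$th table in round $j$. The profile of round $j$ is independent of $y_j$, so Azuma's inequality transfers the regret bound to the expected game. With two strategies per player, correlated and coarse correlated equilibria coincide, up to a factor of two in $\eps$. So when $\eps/c$ is a small constant, correlated equilibria of such games need $O(\log n)$ conditions, while Nash equilibria need $\Theta(n)$.

\section{Hidden Lines}

This section states the steps of the lower bound, which are proved in the appendices. Fix the constants
\[
\theta\doteq2\cdot10^{-5},\qquad\alpha\doteq10^{-9},\qquad L\doteq200/\alpha^2,\qquad\eps_0\doteq\theta/(10^4L).
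\]
It is enough to work at the constant accuracy $\eps_0$.

\begin{definition}[Hard Class]\label{def:hard}
For $H\ge2$, a class $\G$ is \emph{$H$-hard} if, for every $q\in(0,1/4]$, there is a finite family of random games $U^i\in\G$ with two properties. First, all entries lie in $[-2,2]$ and have variance at most $4q$. Second, if $i$ is uniform and $q^m\ge1/H$, then any learner given $m$ independent copies of $U^i$ outputs an $\eps_0$-equilibrium of the expected game of $U^i$ with probability at most $1/2$.
\end{definition}

\begin{lemma}[Rescaling]\label{lem:scale}
In an $H$-hard class, $m_{\rm Nash}=\Omega(\ln H/\ln(1+\rho))$, already for utilities of magnitude $O(\eps+v/\eps)$.
\end{lemma}

\paragraph{Hiding the End of a Line.}
Call the elements of $[N]$ \emph{nodes}. An \emph{ordering} $\pi$ lists all the nodes, beginning with node $1$ and ending with a node $\last(\pi)$. The \emph{view} of a node consists of its predecessor and its successor in $\pi$, either of which may be ``none.''

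\begin{definition}[Hidden Line]
A \emph{hidden line of length $N$} in $\G$ assigns to each ordering $\pi$ a game $u^\pi\in\G$ with entries in $[-1,1]$. It also assigns a set $\cell(s)$ of at most two nodes to each pure profile, and a set $\List(\sigma)$ of at most $10^5$ nodes to each mixed profile. These sets do not depend on $\pi$, and they satisfy the following.
\begin{enumerate}
\item[(H1)] The vector $u^\pi(s)$ is determined by $s$ and the views of the nodes in $\cell(s)$. It is zero if $\last(\pi)\in\cell(s)$.
\item[(H2)] If $\sigma$ is an $\eps_0$-equilibrium of $u^\pi$, then $\last(\pi)\in\List(\sigma)$.
\end{enumerate}
In a symmetric class, $\cell(s)$ must depend only on the counts.
\end{definition}

\begin{lemma}[Erasure]\label{lem:erase}
For $N$ above an absolute constant, a class with a hidden line of length $N$ is $N^{1/4}$-hard.
\end{lemma}

\paragraph{Constructing Hidden Lines.}
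It remains to build hidden lines of length $|\Gamma|^{\Omega(1)}$. Our main construction needs only that the players can store $L$ labels almost independently, and can be paid to store prescribed ones.

\begin{definition}[Registers]
A class $\G$ \emph{has registers over} a finite set $\Lambda$ if there are maps $\ell_1,\dots,\ell_L:S\to\Lambda$, and a game $g(\cdot;\tau)\in\G$ with entries in $[0,1]$ for each \emph{target} $\tau\in\Lambda^L$, satisfying the following.
\begin{enumerate}
\item[(R1)] Adjacent profiles differ in at most two of the labels $\ell_j$. Under every mixed profile, $\Var\sum_jf_j(\ell_j)\le2\sum_j\Var f_j(\ell_j)$ for all real functions $f_j$.
\item[(R2)] Let $\sigma$ be an $\eps_0$-equilibrium of a game $u$ with entries in $[0,1]$, and let $j\in[L]$ and $w\in\Lambda$. Suppose that, with probability at least $0.99$ over $s\sim\sigma$, every $s'$ adjacent to $s$ has $u(s')=g(s';\tau)$ for some $\tau$ with $\tau_j=w$. Then $\Prob(\ell_j(s)\ne w)\le\theta/4$.
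\end{enumerate}
In a symmetric class, the labels must depend only on the counts.
\end{definition}

\begin{lemma}[Lines from Registers]\label{lem:line}
A class with registers over a set of size $2N+1$ has a hidden line of length $N$.
\end{lemma}

\begin{lemma}[Existence of Registers]\label{lem:reg}
There are absolute constants $c_0>0$ and $D$ such that the following classes have registers over every nonempty set of size at most $|\Gamma|^{c_0}$:
\begin{enumerate}
\item $\NF(S)$, if $\ln|S_p|\le(\ln|S|)/(4L)$ for all $p$;
\item $\Sym(n,k)$, if $\min\{n,k\}\ge D$.
\end{enumerate}
\end{lemma}

This construction needs many strategies in the symmetric case. When there are few, we draw the line directly in the triangle of strategy frequencies.

\begin{lemma}[Planar Lines]\label{lem:plane}
For $k\ge3$ and $n$ above an absolute constant, $\Sym(n,k)$ has a hidden line of length $\lfloor n^{1/5}\rfloor$.
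\end{lemma}

\paragraph{Two Strategies.}
With two strategies the frequencies form an interval, where pieces of a line cannot be reordered. Noise can still hide individual steps of a binary search, and this determines the complexity.

\begin{lemma}[Two Strategies]\label{lem:two}
In $\Sym(n,2)$, we have $m_{\rm Nash}=O(m^*(\ln|\Gamma|))$. For $n$ above an absolute constant, this class is $\sqrt{\lfloor(\log_2n)/3\rfloor}$-hard.
\end{lemma}

\section{Conclusion}

Uniform approximation might seem a wasteful route to a single equilibrium. Under a variance bound, it is nevertheless optimal in data for general games and for symmetric games with at least three strategies. In these classes, worst-case savings in data require more structure in the game, stronger assumptions on the noise, or a weaker solution concept.

One regime remains open. For utilities in $[0,1]$ with unrestricted variance and small $\eps$, the data complexity at constant confidence lies between $\Omega(\eps^{-1}\log|\Gamma|)$ and $O(\eps^{-2}\log|\Gamma|)$. Our lower bound relies on informative conditions being rare. We do not know whether the factor $\log|\Gamma|$ must also multiply $\eps^{-2}$ in this regime.

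\appendix

\section{Proofs of the Baseline and Rescaling Bounds}\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
\emph{Upper bounds.} Estimate each utility by the median of $r$ batch means, with batches of size $b=\lceil16/\rho\rceil$. By Chebyshev's inequality, a batch mean errs by more than $\eps$ with probability at most $1/(b\rho)\le1/16$. The median therefore does so with probability at most $(4/(b\rho))^{r/2}\le(b\rho)^{-r/4}$. Take $r=\lceil4\ln(|\Gamma|/\delta)/\ln(b\rho)\rceil$ and apply a union bound. Treating $\rho\ge16$ and $\rho<16$ separately shows that $br=O(m^*(|\Gamma|))$. An equilibrium of a uniform $\eps$-approximation is a $2\eps$-equilibrium, so the bound on $m_{\rm Nash}$ follows too.

\emph{Lower bounds.} Fix a player with $k=\max_p|S_p|$ strategies, and choose one of them, $a^*$, uniformly. Put $q=1/(1+9\rho)$. Strategy $a^*$ always pays $0$. Independently, each other strategy pays $0$ with probability $q$ and $-3\eps/(1-q)$ otherwise. Such a payment has mean $-3\eps$, variance $v$, and magnitude at most $3\eps+v/(3\eps)$. In $\NF(S)$ the other players receive $0$. In $\Sym(n,k)$ all players face the same payments.

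In an $\eps$-equilibrium, the fixed player puts mass at least $2/3$ on $a^*$. Given the data, $a^*$ is uniform among the strategies that always paid $0$. If there are two or more of these, the learner fails with conditional probability at least $1/2$. Success thus requires $(1-q^m)^{k-1}\ge1-2\delta$, and hence $(k-1)q^m\le-\ln(1-2\delta)\le3\delta$. Therefore
\[
m\ge\frac{\ln((k-1)/(3\delta))}{\ln(1+9\rho)} .
\]
Since $(k-1)/(3\delta)\ge\max\{4/3,\,k/(6\delta)\}$, we get $m\ge1$ and $m=\Omega(m^*(k))$.

Finally, uniform approximation in any class is the same problem as in a one-player game with $|\Gamma|$ strategies. There it yields a $2\eps$-equilibrium, so $m_{\rm unif}=\Omega(m^*(|\Gamma|))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $A=\eps/\eps_0$. In both cases below, the expected game is $A\,\E U^i$, whose $\eps$-equilibria are the $\eps_0$-equilibria of $\E U^i$.

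If $v\le4A^2$, take $q=v/(16A^2)$ and use the random games $AU^i$. They have variance at most $v$ and magnitude at most $2A$. A successful learner needs $m>\ln H/\ln(1/q)$, and $\ln(1/q)=\ln(16\rho/\eps_0^2)=O(\ln(1+\rho))$.

If $v>4A^2$, take $q=1/4$ and $\eta=4A^2/v$. Use the random games $(A/\eta)BU^i$, where $B$ is an independent Bernoulli variable of mean $\eta$. Their entries have second moment at most $v$ and magnitude at most $v/(2A)$. Suppose that $4\eta m\le\log_4H$. By Markov's inequality, with probability at least $3/4$ no more than $\log_4H$ samples have $B=1$. Conditioning on the values of $B$ and applying Definition~\ref{def:hard}, the learner fails with probability at least $3/8>\delta$. So $m=\Omega(\ln H/\rho)$. In this case $\rho<1$, so $\rho\le2\ln(1+\rho)$.
\end{proof}

\section{Proof of the Erasure Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:erase}]
Give each node $b$ an independent coin $\xi_b\in\{0,1\}$ with $\Prob(\xi_b=0)=q$, and set
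\[
U^\pi(s)\doteq u^\pi(s)\prod_{b\in\cell(s)}\frac{\xi_b}{1-q} .
\]
This random game lies in $\G$ and has mean $u^\pi$. Its entries have magnitude at most $16/9$ and variance at most $(1-q)^{-2}-1\le4q$.

Let $\pi$ be uniform, and draw $m$ samples, where $q^m\ge N^{-1/4}$. Each node then has a vector of $m$ coins. Reset the vector of $\last(\pi)$ to zero. By (H1), this changes none of the samples. Call a node \emph{dark} if its vector is now zero. Give the learner a \emph{record} consisting of all the coin vectors after the reset, together with the views of all nodes that are not dark.

The record determines the samples. Indeed, in a given sample, either some node of $\cell(s)$ has coin $0$ and the utilities at $s$ vanish, or all the views needed in (H1) are recorded.

Fix a record with $d$ dark nodes. It has probability zero under $\pi$ unless $\pi$ has the recorded views and $\last(\pi)$ is dark. For every such $\pi$, its probability is $q^{m(d-1)}$ times the probability of the nonzero coin vectors. The posterior is therefore uniform on these \emph{consistent} orderings.

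Cut $\pi$ between every two consecutive dark nodes. This gives chains $C_0,\dots,C_J$, where $C_0$ begins with node $1$. The uncut links are exactly those appearing in recorded views, so the record determines the set of chains. Every chain ends with a dark node, and every chain other than $C_0$ begins with one. Hence the consistent orderings are exactly those that list $C_0$ first and the other chains in any order. If $J\ge1$, then given the record, $\last(\pi)$ is uniform over $J$ nodes. By (H2), the learner succeeds with conditional probability at most $10^5/J$.

By considering disjoint pairs of consecutive nodes, we see that $J$ dominates a binomial variable with parameters $\lfloor N/2\rfloor$ and $N^{-1/2}$. For large $N$, Chebyshev's inequality gives $J\ge\sqrt N/4$ with probability at least $3/4$. The success probability is then at most $1/4+4\cdot10^5/\sqrt N\le1/2$.
\end{proof}

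\section{Proofs of the Hidden Line Constructions}

We write $\clip_I$ for projection onto an interval $I$, and $x_+$ for $\max\{x,0\}$.

\subsection{A Map with Fixed Points Only at the End of the Line}

Give each node $b$ two \emph{vertices}, $(b,0)$ and $(b,1)$, and let $V=[N]\times\{0,1\}$. An ordering $\pi$ lists the vertices as $w_0,\dots,w_M$, where $M=2N-1$ and $(b,0)$ immediately precedes $(b,1)$. Thus $w_0=(1,0)$ for every $\pi$, and the second coordinate of $w_i$ is the parity of $i$. For $z\in\mathbb R^V$, write $z_i$ for $z_{w_i}$, and let $e_i$ be the corresponding basis vector.

Let $\gamma:[0,M]\to\mathbb R^V$ interpolate linearly between the points $\gamma(i)=e_i$. Define
\[
Z\doteq\{z\ge0:\|z\|_1\le1\},\qquad K\doteq\{r\gamma(t):r\in[0,1],\ t\in[0,M]\}.
\]
So $K$ consists of the vectors in $Z$ supported on at most two consecutive vertices. For $z\in Z$, set
\[
R(z)_i\doteq\Bigl(z_i-\max\bigl\{\theta,\ \max_{j:|j-i|\ge2}z_j\bigr\}\Bigr)_+ .
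\]
Two coordinates at distance two or more cannot both be positive, so $R(z)\in K$. For $x=r\gamma(t)\in K$, set
\[
\Psi(x)\doteq\begin{cases}\bigl(1-4\sum_{i\ge1}x_i\bigr)e_0,&r\le1/4,\\ r'\gamma(t'),&r\ge1/4,\end{cases}
\]
where
\[
r'\doteq\max\bigl\{1-t,\ \min\{1,4r-1\}\bigr\},\qquad t'\doteq\clip_{[0,M]}\bigl(t+\clip_{[-1,1]}(8r-5)\bigr).
\]
At $r=1/4$, both formulas give $(1-t)_+e_0$. The map $\Psi$ sends small vectors to the start of the line, moves medium ones backward, and moves large ones forward. Let $F\doteq\Psi\circ R$, a map from $Z$ to $K$.

\begin{lemma}\label{lem:map}
For all $z,\tilde z\in Z$, the following hold.
\begin{enumerate}
\item[(a)] $\|F(z)-F(\tilde z)\|_1\le384\|z-\tilde z\|_\infty$.
\item[(b)] If $\|F(z)-z\|_\infty\le\theta$, then $z_M>1/2$.
\item[(c)] If $\|z\|_\infty\le\theta$, then $F(z)=e_0$. In general, $F(z)\in\mathbb R^V$ is determined by $z$ and the view of any one node that owns a largest coordinate of $z$.
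\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=r\gamma(t)$, $\tilde x=\tilde r\gamma(\tilde t)$, and $\Delta=\|x-\tilde x\|_1$. The triangle inequality gives
\begin{equation}\label{eq:cone1}
|r-\tilde r|\le\Delta\le|r-\tilde r|+2|t-\tilde t|,
\end{equation}
and also $r\|\gamma(t)-\gamma(\tilde t)\|_1\le2\Delta$. Suppose $r\ge1/4$ and $\Delta<1/4$. Then $\|\gamma(t)-\gamma(\tilde t)\|_1\le8\Delta<2$, so the two supports intersect and lie in some $\{i-1,i,i+1\}$. Since $t-\tilde t=\sum_j(j-i)(\gamma(t)-\gamma(\tilde t))_j$, we conclude that
\begin{equation}\label{eq:cone2}
r\ge1/4\text{ and }\Delta<1/4\quad\Longrightarrow\quad|t-\tilde t|\le8\Delta .
\end{equation}

(a) We first show that $\Psi$ is $48$-Lipschitz in $\ell_1$. On the region $r\le1/4$, it is $4$-Lipschitz. On the region $r\ge1/4$, if $\Delta<1/4$, then $r'$ changes by at most $8\Delta$ and $t'$ by at most $16\Delta$. By~\eqref{eq:cone1}, $\Psi$ changes by at most $40\Delta$, a bound that is trivial if $\Delta\ge1/4$. If $r<1/4<\tilde r$, pass through the point $\gamma(\tilde t)/4$. It is within $\Delta$ of $\tilde x$ and within $2\Delta$ of $x$, so the total change is at most $48\Delta$.

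Each coordinate of $R$ is $2$-Lipschitz in $\ell_\infty$, and $R(z)-R(\tilde z)$ has at most four nonzero coordinates. This gives the constant $48\cdot8=384$.

(b) Put $x=F(z)=r\gamma(t)$. Since $x\in K$, we have $\|R(x)-x\|_1\le2\theta$. Hence
\[
\|\Psi(x)-x\|_1\le\|\Psi(x)-\Psi(R(x))\|_1+\|F(x)-F(z)\|_1\le96\theta+384\theta<0.01 .
\]
If $r\le1/4$, this forces $\sum_{i\ge1}x_i<0.01$, and so $\|\Psi(x)\|_1>0.96$, a contradiction. Thus $r>1/4$, and~\eqref{eq:cone1} and~\eqref{eq:cone2} give $|r'-r|\le0.01$ and $|t'-t|\le0.08$.

If $r\le1/2$, then $t'=(t-1)_+$. This forces $t\le0.08$ and so $r'\ge0.92$, again a contradiction. Thus $r>1/2$, which gives $r'=1$ and $r\ge0.99$. Now $t'=\min\{t+1,M\}$, so $t\ge M-0.08$. It follows that $z_M\ge x_M-\theta\ge0.99\cdot0.92-\theta>1/2$.

(c) If $\|z\|_\infty\le\theta$, then $R(z)=0$ and $F(z)=e_0$. In general, let $z_i$ be a largest coordinate. The view of its node determines the window $w_{i-2},\dots,w_{i+2}$, including which of these vertices exist. The vector $R(z)$ is supported on positions $i-1,i,i+1$, and is determined by $z$ and the window. The first formula for $\Psi$ uses only the fixed vertex $w_0$. In the second, $|t-i|\le1$ and $|t'-i|\le2$. The term $1-t$ and the clipping to $[0,M]$ matter only if the window runs past the relevant end of the line, in which case it reveals the distance to that end.
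\end{proof}

\subsection{Lines from Registers}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
\emph{The games.} Take $\Lambda=V\cup\{\bot\}$. Each profile $s$ defines a vector $z(s)\in Z$ by
\[
z(s)_w\doteq|\{j:\ell_j(s)=w\}|/L .
\]
In the other direction, we encode each $x\in K$ as a target. Put $\beta_j(w)=j/L$ for vertices $w$ of even parity, and $\beta_j(w)=(L+1-j)/L$ for those of odd parity. Let $\Enc_j(x)$ be the vertex $w$ with $x_w\ge\beta_j(w)$, or $\bot$ if there is none. There is at most one such vertex, because two consecutive vertices have thresholds that sum to more than $1$. Exactly $\lfloor Lx_w\rfloor$ coordinates of $\Enc(x)$ equal $w$.

If $\|z(s)\|_\infty\le\theta$, let $\cell(s)$ be empty. Otherwise, let it consist of the node owning the largest coordinate of $z(s)$, with ties broken by a fixed order on $V$. Define
\[
u^\pi(s)\doteq\begin{cases}0,&\last(\pi)\in\cell(s),\\ g\bigl(s;\Enc(F(z(s)))\bigr),&\text{otherwise}.\end{cases}
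\]
This game lies in $\G$, and (H1) follows from Lemma~\ref{lem:map}(c). For a mixed profile $\sigma$, put $\bar z=\E_{s\sim\sigma}z(s)$. Let $\List(\sigma)$ contain the nodes owning a vertex $w$ with $\bar z_w>\theta/2$. There are at most $2/\theta=10^5$ of them.

\emph{Their equilibria.} Suppose that $\sigma$ is an $\eps_0$-equilibrium of $u^\pi$, but $\last(\pi)\notin\List(\sigma)$. By (R1),
\[
\E\|z(s)-\bar z\|_2^2\le\frac2{L^2}\sum_{j}\sum_{w\in V}\Prob(\ell_j=w)\le\frac2L=\frac{\alpha^2}{100}.
\]
So with probability at least $0.99$, every $s'$ adjacent to $s$ satisfies $\|z(s')-\bar z\|_\infty\le\alpha+2/L\le2\alpha$. For such $s'$, both vertices of $\last(\pi)$ have weight at most $\theta/2+2\alpha\le\theta$, so $\last(\pi)\notin\cell(s')$. Also, by Lemma~\ref{lem:map}(a), $F(z(s'))$ is within $768\alpha$ of $x^*\doteq F(\bar z)$.

Call $j$ \emph{stable} if $|\beta_j(w)-x^*_w|>768\alpha$ for all $w\in V$. On the vertices of each parity, $x^*$ takes at most two values. Hence at most $4(1536\alpha L+1)$ indices are unstable. For stable $j$, the event above implies $\Enc_j(F(z(s')))=\Enc_j(x^*)$. By (R2), $\Prob(\ell_j\ne\Enc_j(x^*))\le\theta/4$. Averaging over $j$, and allowing $1/L$ for rounding, we obtain
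\[
\|\bar z-F(\bar z)\|_\infty\le\theta/4+6144\alpha+5/L<\theta .
\]
Lemma~\ref{lem:map}(b) now gives $\bar z_M>1/2$. This contradicts $\last(\pi)\notin\List(\sigma)$, and proves (H2).
\end{proof}

\subsection{Registers}

We use a weighted Gilbert--Varshamov bound. Consider words whose $i$th letter comes from an alphabet of size $k_i\ge2$. Put $W=\sum_i\ln k_i$ and $d(x,x')=W^{-1}\sum_{i:x_i\ne x'_i}\ln k_i$. For fixed $x$ and uniform $x'$,
\[
\E\, e^{W(1-d(x,x'))}=\prod_i(2-1/k_i)\le e^{0.6W},
\]
so $\Prob(d(x,x')\le1/4)\le e^{-0.15W}$. A greedy choice thus gives a \emph{code} of at least $e^{0.15W}$ words at pairwise distances greater than $1/4$. Any word within $1/8$ of a codeword is closer to it than to any other.

\begin{proof}[Proof of Lemma~\ref{lem:reg}, part 1]
Give player $p$ the weight $\ln|S_p|$. Greedily form $L$ disjoint teams, each of total weight between $(\ln|S|)/(2L)$ and $3(\ln|S|)/(4L)$. Each team has a code of at least $|S|^{0.075/L}$ joint strategies. This is $|\Gamma|^{\Omega(1)}$, since $|\Gamma|\le|S|^2$.

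In each team, assign distinct codewords to the elements of $\Lambda$. Let $\ell_j(s)$ be the element whose codeword is nearest to the play of team $j$, with ties broken by a fixed rule. In $g(\cdot;\tau)$, a member of team $j$ receives $1$ for playing their letter of the codeword of $\tau_j$, and $0$ otherwise. Players outside the teams receive $0$.

The labels depend on disjoint sets of players, which gives (R1). Under the hypothesis of (R2), a member of team $j$ earns at least $0.99$ from their letter of the codeword of $w$, and at most $0.01$ from any other strategy. They therefore play another strategy with probability at most $2\eps_0$. By Markov's inequality, the team is farther than $1/8$ from that codeword with probability at most $16\eps_0\le\theta/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}, part 2]
\emph{The labels.} Put
\[
\mu=\min\{n,k\},\quad h=\Bigl\lfloor\frac\mu D\Bigr\rfloor,\quad\kappa=\Bigl\lfloor\frac{k-1}{Lh}\Bigr\rfloor,\quad\nu=\Bigl\lfloor\frac n{4Lh}\Bigr\rfloor,\quad\Delta=\nu^{2/3}.
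\]
For large $D$, we have $\kappa\ge k/\mu$ and $\nu\ge n/(8Lh)\ge Dn/(8L\mu)$. In particular, by choosing $D$ we may assume that $\nu$ exceeds any given constant.

Each of the $L$ registers consists of $h$ \emph{slots}, and each slot owns $\kappa$ strategies, with no strategy shared. The remaining strategies, of which there is at least one, are \emph{idle}. Choose at least $\nu^{1/4}$ integer \emph{levels} in $[\nu/2,\nu]$, more than $4\Delta$ apart.

A letter of a slot is a pair $(a,Q)$ consisting of one of its strategies and a level. The slot \emph{shows} $(a,Q)$ if $|n_a(s)-Q|\le2\Delta$ and fewer than $\nu/4$ players use its other strategies. As $Q-2\Delta\ge\nu/4$, a slot shows at most one letter. If it shows none, read a fixed default letter. Assign codewords of length $h$ to the elements of $\Lambda$, and define $\ell_j$ by the codeword nearest to the word read from register $j$.

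Let $\bar\mu=\max\{n,k\}$. The logarithm of the code size is at least $0.15h\ln(\kappa\nu^{1/4})=\Omega(\mu\ln(e\bar\mu/\mu))$. This is $\Omega(\ln|\Gamma|)$, because $|\Gamma|\le\binom{n+k}{\mu}^2\le(2e\bar\mu/\mu)^{2\mu}$.

\emph{The games.} A target $\tau$ specifies a letter $(a,Q)$ in each slot. Give this \emph{named} strategy the quota $Q_a=Q$, and give the other strategies of the slot the quota $0$. In $g(\cdot;\tau)$, idle strategies pay $1/2$. Any other strategy $a$ pays $1$ if $n_a(s)\le Q_a$, and $0$ otherwise.

\emph{Property (R1).} A deviation changes at most two counts, and hence at most two labels. For the variance bound, all norms below are $L^2(\sigma)$ norms. Let $s_p^j$ equal $s_p$ if that strategy belongs to register $j$, and a blank otherwise. Let $\Pi_j^p$ be conditional expectation given $s_p^j$, acting on player $p$'s coordinate. Write $A_j$ for the event that $s_p$ belongs to register $j$. For a mean-zero function $\phi$ of $s_p$,
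\[
\|\Pi_j^p\phi\|^2=\E[\phi^21_{A_j}]+\frac{\operatorname{Cov}(\phi,1_{A_j})^2}{1-\Prob(A_j)}\le\E[\phi^21_{A_j}]+\Prob(A_j)\|\phi\|^2,
\]
where the fraction is omitted if $\Prob(A_j)=1$. The events $A_j$ are disjoint, so $\sum_j\|\Pi_j^p\phi\|^2\le2\|\phi\|^2$.

By independence, $\Pi_j=\prod_p\Pi_j^p$ is conditional expectation given $(s_p^j)_p$, and these variables determine $\ell_j$. Expand a mean-zero function $\Phi$ of $s$ in its orthogonal Hoeffding decomposition $\sum_{I\ne\emptyset}\Phi_I$. Here $\Phi_I$ depends only on the players in $I$ and has mean zero in each of their coordinates. The operator $\Pi_j$ preserves each component space, and $\|\Pi_j\Phi_I\|\le\|\Pi_j^p\Phi_I\|$ for any fixed $p\in I$. Therefore $\sum_j\|\Pi_j\Phi\|^2\le2\|\Phi\|^2$. Now center each $f_j(\ell_j)$ and take $\Phi=\sum_jf_j(\ell_j)$. Then
\[
\|\Phi\|^2=\sum_j\langle f_j(\ell_j),\Pi_j\Phi\rangle\le\Bigl(\sum_j\|f_j(\ell_j)\|^2\Bigr)^{1/2}\sqrt2\,\|\Phi\|,
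\]
which is the required bound.

\emph{Property (R2).} In register $j$, use the quotas specified by $w$. Let $\lambda_a=\E\, n_a(s)$, and note that $\Var n_a(s)\le\lambda_a$.

Under any target, at most $Lh\nu\le n/4$ players receive $1$, so the total utility is at most $5n/8$. Some player therefore earns less than $0.64$ in $u$ under $\sigma$. Suppose a named strategy $a$ of register $j$ had $\lambda_a<Q_a-\Delta$. Then $\Prob(n_a\ge Q_a)\le\nu/\Delta^2\le0.01$, and that player would earn at least $0.98$ by deviating to $a$. So every named strategy of register $j$ has $\lambda_a\ge Q_a-\Delta$.

Call a strategy $a$ of register $j$ \emph{crowded} if $Q_a=0$ or $\lambda_a>Q_a+\Delta$. For a crowded named strategy,
\[
\Prob(n_a\le Q_a)\le\frac{\lambda_a}{(\lambda_a-Q_a)^2}\le\frac{Q_a+\Delta}{\Delta^2}\le2\nu^{-1/3}\le0.01 .
\]
Switching to $a$ makes its count at least $\max\{1,n_a(s)\}$. So a crowded strategy earns at most $0.02$, whereas an idle one earns at least $0.495$. Each player thus puts mass at most $3\eps_0$ on crowded strategies, and their $\lambda_a$ sum to at most $3\eps_0n$.

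Let $X$ be the sum of $\lambda_a$ over the crowded strategies of one slot. The slot fails to show its target letter with probability at most $2\nu^{-1/3}+4X/\nu$. This is trivial if its named strategy is crowded, since then $X\ge\nu/2$. Otherwise that strategy has $|\lambda_a-Q_a|\le\Delta$, and the bound follows from the inequalities of Chebyshev and Markov. The expected fraction of wrong letters in register $j$ is thus at most
\[
2\nu^{-1/3}+\frac{12\eps_0n}{h\nu}\le2\nu^{-1/3}+96L\eps_0 .
\]
By Markov's inequality, $\Prob(\ell_j\ne w)\le16\nu^{-1/3}+768L\eps_0$. This is at most $\theta/4$ for large $D$.
\end{proof}

\subsection{Planar Lines}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
\emph{A vector field.} Identify the plane with $\mathbb C$, and write $\sgn\zeta=\zeta/|\zeta|$. Let $N=\lfloor n^{1/5}\rfloor$, $\omega=1/(20N)$, and $o=0.3(1+\mathrm i)$. Place node $b$ at $P_b=o+(b-1)\omega(1+\mathrm i)$. The horizontal and vertical lines through $P_b$ are its \emph{row} and \emph{column}.

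Whenever $b'$ follows $b$ in $\pi$, join $P_b$ to $P_{b'}$ by a segment in the row of $b$, followed by a segment in the column of $b'$. This gives a path of fewer than $2N$ segments from $o$ to $P_{\last(\pi)}$. The path may cross itself.

For a segment $e$ from $A$ to $B$, let $\psi_e(\zeta)\in(-\pi,\pi)$ be the principal argument of $(\zeta-B)/(\zeta-A)$. This function is smooth off $e$, with gradient of norm at most $2/\operatorname{dist}(\zeta,e)$. Let $\chi_e(\zeta)=\clip_{[0,1]}(8\operatorname{dist}(\zeta,e)/\omega-1)$, which is $0$ within $\omega/8$ of $e$ and $1$ beyond $\omega/4$. The product $\chi_e\psi_e$, extended by zero on $e$, is $O(1/\omega)$-Lipschitz on the plane. For $\zeta\ne P_{\last(\pi)}$, define the unit vector
\begin{equation}\label{eq:field1}
\varphi(\zeta)\doteq-\sgn(\zeta-P_{\last(\pi)})\exp\Bigl(-\mathrm i\sum_e\chi_e(\zeta)\psi_e(\zeta)\Bigr).
\end{equation}
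Off the path, $\prod_e\exp(\mathrm i\psi_e(\zeta))$ telescopes to $\sgn(\zeta-P_{\last(\pi)})/\sgn(\zeta-o)$. So at those points,
\begin{equation}\label{eq:field2}
\varphi(\zeta)=-\sgn(\zeta-o)\exp\Bigl(\mathrm i\sum_e(1-\chi_e(\zeta))\psi_e(\zeta)\Bigr).
\end{equation}
Only segments within $\omega/4$ of $\zeta$ contribute to~\eqref{eq:field2}. The path stays within $\sqrt2/20$ of $o$, so $\varphi(\zeta)=-\sgn(\zeta-o)$ whenever $|\zeta-o|\ge0.1$.

\emph{The games.} A profile determines the point $\zeta(s)=(n_1(s)+\mathrm i\,n_2(s))/n$ of the triangle with corners $1$, $\mathrm i$, and $0$. Let $\cell(s)$ contain the nodes whose row or column is within $\omega/3$ of $\zeta(s)$. There are at most two. If $\last(\pi)\in\cell(s)$, all utilities are zero. Otherwise, strategy $1$ pays $\operatorname{Re}\varphi(\zeta(s))$, strategy $2$ pays $\operatorname{Im}\varphi(\zeta(s))$, and all other strategies pay $0$.

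In the latter case, $\varphi$ is continuous at $\zeta(s)$. Its value is the limit of~\eqref{eq:field2} along points that lie on no row or column. Close to $\zeta(s)$, every contributing segment lies in the row or column of a node of $\cell(s)$, and is determined by that node's view. This proves (H1).

\emph{Their equilibria.} Given $\sigma$, put $\bar\zeta=\E\zeta(s)$. Let $\List(\sigma)$ contain the nodes, at most six, whose row or column is within $\omega$ of $\bar\zeta$. Suppose that $\last(\pi)\notin\List(\sigma)$. The disc of radius $\omega/2$ about $\bar\zeta$ is then farther than $\omega/2$ from the row and column of $\last(\pi)$. On this disc, the utilities are given by $\varphi$, which is $O(N/\omega)=O(n^{2/5})$-Lipschitz there by~\eqref{eq:field1}.

We have $\E|\zeta(s)-\bar\zeta|^2\le1/n$. So with probability at least $0.999$, all $s'$ adjacent to $s$ satisfy $|\zeta(s')-\bar\zeta|\le34/\sqrt n$. For large $n$, each player's expected utility from each strategy is therefore within $0.01$ of that strategy's payment at $\bar\zeta$. The average regret of the players is thus at least
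\[
\max_{\zeta'}\langle\varphi(\bar\zeta),\zeta'-\bar\zeta\rangle-0.02,
\]
where $\zeta'$ ranges over the triangle and the inner product is that of $\mathbb R^2$.

If $|\bar\zeta-o|\ge0.1$, take $\zeta'=o$. Otherwise take $\zeta'=\bar\zeta+0.1\varphi(\bar\zeta)$, which is within $0.2$ of $o$ and so lies in the triangle. In both cases the average regret is at least $0.08>\eps_0$. This proves (H2).
\end{proof}

\section{Proofs for Symmetric Games with Two Strategies}

Name the two strategies $0$ and $1$.

\begin{proof}[Proof of Lemma~\ref{lem:two}, upper bound]
Let $f_j$ be the expected gain of strategy $1$ over strategy $0$ when $j$ other players choose $1$. When each of the others chooses $1$ with probability $x$, the gain is
\[
f(x)=\sum_{j=0}^{n-1}\binom{n-1}jx^j(1-x)^{n-1-j}f_j .
\]
The symmetric profile $x$ has regret $\max\{(1-x)f(x),-xf(x)\}$. Each table gives unbiased estimates of $f_j$ and $f(x)$ with variance at most $4v$. From one set of $m$ tables, form the median-of-means estimates $\hat f(x)$, as well as the empirical means $\bar f_j$ and $\bar f(x)$. Put $T=\lceil\log_2(16n\sqrt{8n/\delta})\rceil$. The learner proceeds as follows.
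\begin{enumerate}
\item If $\hat f(0)\le\eps/2$, return $0$. If $\hat f(1)\ge-\eps/2$, return $1$.
\item Starting from $[0,1]$, bisect $T$ times. At a midpoint $x$, return $x$ if $|\hat f(x)|\le\eps/2$. Otherwise keep the right half if $\hat f(x)>0$, and the left half if not.
\item On the final interval $[x_0,x_1]$, return a root of $\tilde f(x)\doteq\hat f(x_0)+\bar f(x)-\bar f(x_0)$, or $x_0$ if there is none.
\end{enumerate}

Consider the points $0$ and $1$, together with the $T$ midpoints visited by a bisection that keeps the right half exactly when the \emph{true} value $f(x)$ is positive. These $T+2$ points do not depend on the data. As in Appendix~\ref{app:base}, with $m=O(m^*(T+2))$ samples, $|\hat f-f|\le\eps/8$ at all of them with probability at least $1-\delta/2$. We may also assume $m\ge v/\eps^2$, since $1/\rho\le1/\ln(1+\rho)$. Chebyshev's inequality then gives $\max_j|\bar f_j-f_j|\le\eps\sqrt{8n/\delta}$ with probability at least $1-\delta/2$. Assume that both events hold.

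Until the learner stops, the signs of $\hat f$ and $f$ agree at each point it visits. By induction, it visits only the points considered above. Any output of steps 1 or 2 therefore has regret at most $5\eps/8$.

If step 3 is reached, then $f(x_0)>3\eps/8$ and $f(x_1)<-3\eps/8$. The derivative of $\bar f-f$ has magnitude at most $2n\max_j|\bar f_j-f_j|$. By the choice of $T$, it follows that $|\tilde f-f|\le\eps/4$ on $[x_0,x_1]$. So $\tilde f$ has a root there, and $|f|\le\eps/4$ at any such root. Finally, $T=O(\ln(n/\delta))$ implies $m^*(T+2)=O(m^*(\ln|\Gamma|))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}, hardness]
Now let $T=\lfloor(\log_2n)/3\rfloor$. Divide $[1/4,3/4)$ into $2^T$ intervals $I_a$ of width $\omega=2^{-T-1}$, indexed from left to right by the strings $a\in\{0,1\}^T$ in lexicographic order. The instances are indexed by strings $b\in\{0,1\}^T$.

In each sample, draw independent coins $\xi_1,\dots,\xi_T\in\{0,1\}$ with $\Prob(\xi_i=0)=q$. Let $x$ be the fraction of all players who choose $1$. Strategy $0$ pays $0$. Strategy $1$ pays $1$ if $x<1/4$, and $-1$ if $x\ge3/4$. If $x\in I_a$, it pays $b_i-a_i$, where $i$ is the first index with $\xi_i=1$ and $a_i\ne b_i$. If there is no such index, it pays $0$.

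On $I_b$, this payment is always $0$. To the left of $I_b$, it equals $1$ with probability at least $1-q$. To the right, it equals $-1$ with probability at least $1-q$. Its variance is thus at most $4q$, and its mean is at least $1/2$ on the left and at most $-1/2$ on the right.

Let $\bar x$ be the mean of $x$ under a mixed profile. Suppose that $\bar x$ lies at least $\omega$ to the left of $I_b$. Since $\omega\ge n^{-1/3}/2$ and $\Var x\le1/n$, for large $n$ every player earns at least $0.4$ from strategy $1$. As $\bar x<3/4$, some player chooses $0$ with probability at least $1/4$, and so has regret at least $0.1$. The same argument applies on the right. An $\eps_0$-equilibrium therefore narrows $b$ down to at most four candidates.

Give the learner all the coins. Let $J$ be the number of indices $i$ whose coin is $0$ in all $m$ samples. The data do not depend on these $J$ bits of $b$. For uniform $b$, the success probability is thus at most $\E\min\{1,4\cdot2^{-J}\}$. If $q^m\ge T^{-1/2}$, then $J$ is binomial with mean at least $\sqrt T$, and this expectation is at most $1/2$ for large $T$.
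\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are in Lemmas~\ref{lem:base} and~\ref{lem:two}.

For the lower bound in part 1, let $k_{\max}=\max_p|S_p|$. If $\ln|\Gamma|=O(\ln k_{\max})$, Lemma~\ref{lem:base} suffices. This covers three situations: $|\Gamma|$ is below an absolute constant; the class is $\NF(S)$ and some $\ln|S_p|$ exceeds $(\ln|S|)/(4L)$; or the class is $\Sym(n,k)$ with $n<D$, where $|\Gamma|\le k^n$.

In every remaining case, the class has a hidden line of length $|\Gamma|^{\Omega(1)}$. For $\NF(S)$, and for $\Sym(n,k)$ with $k\ge D$, this follows from Lemmas~\ref{lem:line} and~\ref{lem:reg}. For $\Sym(n,k)$ with $3\le k<D$, it follows from Lemma~\ref{lem:plane}, since $|\Gamma|\le Dn^D$. Lemmas~\ref{lem:erase} and~\ref{lem:scale} then give $m_{\rm Nash}=\Omega(\ln|\Gamma|/\ln(1+\rho))$. Averaging this with the bound of Lemma~\ref{lem:base} gives $\Omega(m^*(|\Gamma|))$.

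In part 2, Lemma~\ref{lem:base} suffices for bounded $n$. For larger $n$, Lemmas~\ref{lem:two} and~\ref{lem:scale} give $\Omega(\ln\ln|\Gamma|/\ln(1+\rho))$, and we combine this with Lemma~\ref{lem:base} as before. All the instances used have utilities of magnitude $O(\eps+v/\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Apply Theorem~\ref{thm:main} with the variance bound $v'=\min\{v,c\eps/C\}$, which is at least $\eps^2$. The hard instances have magnitude $O(v'/\eps)$, and this is at most $c/2$ when $C$ is large. The lower bound follows from $1/\ln(1+\eps^2/v')\ge v'/\eps^2$. When $v=O(c\eps)$, it matches the upper bound of Lemma~\ref{lem:base}.
\end{proof}

\end{document}
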